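# The Expected Number of False Rejections in Gatekeeping with Retesting

Claude

*Autonomous unpublished manuscript*

## Abstract

Gatekeeping procedures with retesting control the probability of a first false rejection. That rejection, however, releases significance level and can cause others. We study the largest expected number of false rejections under arbitrary dependence. For every monotone sequentially rejective procedure, this worst case is at most $\kappa\approx7.594$ times the largest value obtained, over all null configurations, when the true-null $p$-values equal one uniform variable. The constant is explicit and is best possible over this class. We then compare the family-level retesting procedure of Qiu, Guo and Sarkar with its matched hypothesis-level graph, taking suprema over family sizes. With $m$ families and global level $\alpha$, the worst case for the matched graph is exactly $4m\alpha$ whenever the transition matrix is stochastic and irreducible. For the retesting procedure it lies between one quarter of, and the whole of, the sum of the family levels at complete rejection. When each family passes its level equally to all others, the retesting procedure never exceeds $3\alpha$, and with equal allocations its exact worst case tends to $e\alpha$ as $m\to\infty$.

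## 1 Introduction

A confirmatory trial may support several claims, and each false claim has a cost. The familywise error rate (FWER) records only whether some false claim is made. The per-family error rate (PFER) is the expected number of false rejections, counted here across all families. A single-step Bonferroni test holds both rates at $\alpha$. They separate once rejected hypotheses pass on their levels: a fixed-sequence test of $n$ true nulls with a common uniform $p$-value has FWER $\alpha$ and PFER $n\alpha$.

Level transfer underlies multistage gatekeeping (Dmitrienko et al., 2008), graphical procedures (Bretz et al., 2009; Burman et al., 2009) and superchain procedures (Kordzakhia and Dmitrienko, 2013). Qiu et al. (2016) proposed a family-level Bonferroni procedure, called Retest, with an asymmetric rule. A family sends part of its *current* level forward, but only part of its *initial* allocation backward. They point out that the updated levels need not sum to $\alpha$. They also report a loss of power against a matched hypothesis-level graph, which has the same FWER guarantee. Their validity proof, like the sequential rejection principle of Goeman and Solari (2010), follows the procedure only up to its first error.

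This paper asks what happens after that error. *How many false rejections can feedback between families generate, and does the restricted backward transfer of Retest give any protection in return for its loss of power?*

The closest earlier work is that of Gordon (2012), on monotone procedures that treat all hypotheses symmetrically. His all-or-nothing theorem gives their PFER under arbitrary dependence. For step-down procedures, it implies that the worst-case PFER is at most four times the worst-case FWER, provided the latter is below one. Holm's procedure thus has PFER at most $4\alpha$. Gatekeeping is not symmetric, and the fixed-sequence example shows that this bound fails for it. For structured hypotheses, Guo et al. (2018) control the PFER on acyclic graphs under independence. Robertson et al. (2020) and Guo and He (2026) construct graphical procedures controlling the probability of $k$ or more errors. These works do not determine the worst-case PFER of the procedures considered here.

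We give two kinds of answer. For a fixed design, identical true-null $p$-values are least favorable up to a universal factor $\kappa\approx7.594$, provided the null configuration is also maximized over. This holds for every monotone sequentially rejective procedure, and the factor is sharp over that class. It extends Gordon's inequality to procedures with no symmetry.

For family sizes that may vary, we obtain explicit values. With equal transfers among $m$ families, Retest has PFER at most $3\alpha$ for all sizes and allocations. The supremum for the matched graph is $4m\alpha$, although approaching it can require very unequal sizes.

Section 2 defines the procedures and error rates. Section 3 states the results, and Section 4 applies them to trial designs of Qiu et al. Section 5 lists what remains open. The Appendix contains the proofs.

## 2 Preliminaries

### 2.1 Motivating examples

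Both designs below come from Qiu et al. (2016).

**Example 2.1 (Two-family problem).** A primary and a secondary family receive levels $0.04$ and $0.01$, with unit transitions in both directions. At complete rejection, Retest assigns them levels $0.05$ and $0.06$. The total, $0.11$, is irrelevant to the FWER, which is at most $0.05$. We show that it is exactly the supremum of the PFER over family sizes and joint distributions.

**Example 2.2 (Three-family problem).** Three populations receive levels $(\alpha/2,\alpha/3,\alpha/6)$, where $\alpha=0.025$. Every transition between distinct families has coefficient $1/2$. In the matched graph, level may circulate among the families indefinitely. Under Retest, it may move backward only on its first transfer.

### 2.2 Notation and definitions

Let $\mathcal H$ be a finite set of hypotheses and $T\subseteq\mathcal H$ the set of true nulls. A joint distribution of the $p$-values is *valid* for $T$ if
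$$\Pr(p_h\le u)\le u,\qquad h\in T,\quad u\in[0,1].$$

A *monotone sequentially rejective procedure* has thresholds $c_h(R)\in[0,1]$, defined for $R\subseteq\mathcal H$ and $h\notin R$, such that
$$c_h(R)\le c_h(R')\qquad\text{if }R\subseteq R'\text{ and }h\notin R'.$$
Starting from $R=\varnothing$, it adds hypotheses with $p_h\le c_h(R)$ one at a time, until none qualifies. It controls the FWER at level $\alpha$ if
$$\sum_{h\notin R}c_h(R)\le\alpha\qquad\text{for every }R\tag{1}$$
(Hommel et al., 2007; Goeman and Solari, 2010).

Call $S$ *stable* if $p_h>c_h(S)$ for all $h\notin S$. A run cannot leave a stable set $S$, since its first rejection outside $S$ would satisfy $p_h\le c_h(R)\le c_h(S)$. The output $\mathcal R(p)$ is therefore the smallest stable set. It does not depend on the order of rejection, and it can only grow when $p$-values decrease.

Put $V=|\mathcal R(p)\cap T|$. The worst-case PFER is
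$$W=\sup \mathrm E(V),$$
where the supremum is over all $T$ and all distributions valid for $T$.

### 2.3 Retest and the matched graph

Partition $\mathcal H$ into ordered families $F_1,\dots,F_m$, $m\ge2$, of sizes $n_i\ge1$. The allocations $\alpha_i\ge0$ sum to $\alpha\in(0,1)$. The matrix $\mathbf G=(g_{ij})$ is nonnegative, with zero diagonal and row sums at most one. The *symmetric graph* has $g_{ij}=1/(m-1)$ for $i\ne j$.

In stage $k$, **Retest** visits the families in order and tests $F_i$ at threshold $\alpha_{i(k)}/n_i$, where
$$\alpha_{i(k)}=\alpha_i+\sum_{j<i}r_{j(k)}g_{ji}\alpha_{j(k)}+\sum_{l>i}r_{l(k-1)}g_{li}\alpha_l .$$
Here $r_{j(k)}$ is the fraction of $F_j$ rejected after its test in stage $k$, and $r_{j(0)}=0$. Testing ends when a stage adds nothing or everything is rejected.

The **matched graph** is the procedure of Bretz et al. (2009) in which each member of $F_i$ has initial level $\alpha_i/n_i$ and an edge of weight $g_{ij}/n_j$ to each member of $F_j$.

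For $r\in[0,1]^m$, define recursively
$$a_i(r)=\alpha_i+\sum_{j<i}r_jg_{ji}a_j(r)+\sum_{l>i}r_lg_{li}\alpha_l .\tag{2}$$
Define also the row vector, possibly with infinite entries,
$$b(r)=(\alpha_1,\dots,\alpha_m)\sum_{k\ge0}\{\operatorname{diag}(r)\mathbf G\}^k .\tag{3}$$
The *hypothesis walk* starts in family $i$ with probability $\alpha_i/\alpha$ and moves according to $\mathbf G$, ending with the probability missing from the current row. At each visit it independently selects a uniform member of the current family.

**Proposition 2.1.** *Both procedures are monotone sequentially rejective and satisfy (1). With $r_j=|R\cap F_j|/n_j$, the threshold of $h\in F_i\setminus R$ is $a_i(r)/n_i$ for Retest and $b_i(r)/n_i$ for the matched graph. The latter equals $\alpha$ times the probability that $h$ is the first hypothesis outside $R$ selected by the walk. Moreover, $a_i(r)\le b_i(r)$.*

The interpretation of graphical weights as absorption probabilities is known; see Hartog and Lei (2025, Section 6.1). The last inequality shows that the matched graph always rejects everything that Retest does, as Qiu et al. observed in simulations.

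## 3 Main Results

### 3.1 The worst case for a fixed design

Suppose that all true nulls have the same uniform $p$-value and all false nulls have $p$-value zero. Let $v_h(T)$ be the resulting probability of rejecting $h\in T$, and put
$$A=\max_{T\subseteq\mathcal H}\sum_{h\in T}v_h(T).$$
For each $T$, these probabilities come from one deterministic pass.

> **Algorithm 1. Rejection probabilities under identical $p$-values**
>
> **Initialization.** Set $R=\mathcal H\setminus T$ and $u=1$.
>
> **Update.** Choose $h\notin R$ with the largest $c_h(R)$. Replace $u$ by $\min\{u,c_h(R)\}$, record $v_h(T)=u$, and add $h$ to $R$.
>
> **Stopping rule.** Repeat the update until $R=\mathcal H$.

Indeed, if the common $p$-value is at most the value recorded for $h$, all steps through $h$ are legitimate rejections. If it is larger, one of the sets reached before adding $h$ is stable.

Write $x_+=\max(x,0)$, and define
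$$\psi(\lambda)=\int_0^\infty\frac{\lambda}{t}\Bigl(1-\frac\lambda t\Bigr)_+e^{-t}\,dt,
\qquad \kappa=\frac1{\max_{\lambda>0}\psi(\lambda)} .\tag{4}$$
The maximum exists because $\psi$ is continuous and tends to zero at $0$ and $\infty$. Numerically, it occurs near $\lambda=0.259$, and $\kappa\approx7.594$.

**Theorem 3.1.** *Every monotone sequentially rejective procedure satisfies*
$$A\le W\le\kappa A .$$

**Theorem 3.2.** *For every $\alpha\in(0,1)$ and $\varepsilon>0$, some monotone sequentially rejective procedure satisfying (1) has $A>0$ and $W\ge(\kappa-\varepsilon)A$.*

The proof of Theorem 3.1 places independent runs of the procedure at Poisson times and assigns each hypothesis to the first run that rejects it. A hypothesis whose $p$-value in that run falls below a decreasing cutoff is reclassified as false. The remaining hypotheses can then be rejected with a common $p$-value. Assignment to the first successful sample is a familiar rounding device (Kleinberg and Tardos, 2002). Giving up some elements to benefit the others recalls the marketing strategies of Hartline et al. (2008).

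**Remark 3.1.** For either procedure of Section 2.3, only the number of true nulls in each family matters. Hence $\prod_i(n_i+1)$ passes of Algorithm 1 determine $W$ within a factor $\kappa$, with no optimization over joint distributions. The quantity $A$ is proportional to $\alpha$ when the relative allocations are fixed, so the theorem also gives a level that meets a prescribed PFER bound.

**Relationship to Gordon's inequality.** For a step-down procedure with critical values $d_1\le\dots\le d_n$, Algorithm 1 gives $A=\max_t t\,d_{n-t+1}$. This is the worst-case FWER when it is below one, so Gordon's bound reads $W\le4A$. Thus $A$ is the quantity that replaces the FWER when symmetry is dropped.

The proof of Theorem 3.1 also gives $\mathrm E(V)\le4A$ whenever all true nulls have the same rejection probability. This covers every distribution under which either all true nulls are rejected or none is. By Theorem 3.2, such all-or-nothing distributions need not be least favorable for asymmetric procedures.

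### 3.2 The worst case for Retest

Fix the allocations and $\mathbf G$. Let $\overline W_{\rm Retest}$ and $\overline W_{\rm Graph}$ be the suprema of $W$ over all family sizes. Put
$$\bar a_i=a_i(1,\dots,1),\qquad \Lambda=\sum_i\bar a_i .$$
Under Retest, a family with $\bar a_i=0$ never has a positive level and transfers nothing. We omit such families in this subsection.

**Theorem 3.3.** *For all allocations and transition matrices,*
$$\Lambda/4\le\overline W_{\rm Retest}\le\Lambda\le(m+1)\alpha .$$
*Moreover, $\overline W_{\rm Retest}=\Lambda$ if there are numbers $y_i>0$ such that*
$$y_i\ \ge\ 2\sum_{j<i}g_{ji}y_j+\sum_{l>i}g_{li}\frac{\alpha_l}{\bar a_l}\,y_l\qquad\text{for every }i.\tag{5}$$

The upper bound $\Lambda$ is immediate. Approaching it requires an argument, because the levels $\bar a_i$ become available only through the rejections that they are meant to produce. Condition (5) supplies an order of rejection along which the levels rise quickly enough.

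**Corollary 3.1 (Forward-only and two-family designs).** *If $g_{li}=0$ for all $l>i$, or if $m=2$, then $\overline W_{\rm Retest}=\Lambda$. For $m=2$, this value is*
$$\alpha+g_{12}\alpha_1+g_{21}(1+g_{12})\alpha_2 .$$

**Corollary 3.2 (Symmetric graph).** *On the symmetric graph, $\overline W_{\rm Retest}\le3\alpha$ for every $m$ and every allocation. With equal allocations,*
$$\overline W_{\rm Retest}=\alpha\left\{\Bigl(\frac m{m-1}\Bigr)^{m-1}+\frac1m\right\},$$
*which tends to $e\alpha$ as $m\to\infty$.*

The constant $3$ cannot be reduced: take $m=2$ and $\alpha_2=\alpha$ in Corollary 3.1.

### 3.3 The worst case for the matched graph

**Theorem 3.4.** *For all allocations and transition matrices, $\overline W_{\rm Graph}\le4m\alpha$. If $\mathbf G$ is irreducible and its rows sum to one, then, for every allocation,*
$$\overline W_{\rm Graph}=4m\alpha .$$

The lower bound comes from false nulls. If the proportion of true nulls falls steeply from each family to the next, circulating level settles almost entirely in the first unfinished family. The graph then acts on the true nulls as a serial gatekeeper that applies Holm's procedure at level nearly $\alpha$ in every family. Gordon's factor four can be incurred $m$ times on a single event.

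This construction uses very unequal family sizes. For the symmetric graph with equal allocations, the next result identifies how much inequality is needed.

**Proposition 3.1.** *Fix the family sizes, and let $d$ be the number of distinct values of $\lfloor\log_2n_i\rfloor$. On the symmetric graph with equal allocations, the matched graph satisfies*
$$d\alpha/5\le A\le W\le16\,d\alpha .$$

In this design, the worst-case PFER of the matched graph has the order of $\alpha$ times the number of size scales. That of Retest is at most $3\alpha$ for all sizes.

## 4 Clinical trial examples

Table 1 evaluates the two examples and the default simulation design of Qiu et al., which uses the symmetric graph. The first Retest entry follows from Corollary 3.1. For the other two, $y=(4,5,9)$ satisfies (5). The last column follows from Theorem 3.4.

**Table 1.** Exact suprema of the PFER over family sizes, null configurations and valid joint distributions.

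| Design | Allocations divided by $\alpha$ | $\bar a/\alpha$ | Retest | Matched graph |
|---|---|---|---|---|
| Example 2.1 | $(4/5,\ 1/5)$ | $(1,\ 6/5)$ | $11\alpha/5$ | $8\alpha$ |
| Example 2.2 | $(1/2,\ 1/3,\ 1/6)$ | $(3/4,\ 19/24,\ 15/16)$ | $119\alpha/48$ | $12\alpha$ |
| Simulation design | $(3/5,\ 3/10,\ 1/10)$ | $(4/5,\ 3/4,\ 7/8)$ | $97\alpha/40$ | $12\alpha$ |

A smaller difference is already present in Example 2.1 with two hypotheses per family. Let all four nulls be true. With probability $0.03$, give each family the $p$-values $0.015$ and $0.030$ in random order. Otherwise, set every $p$-value to one. This distribution is valid.

On the first event, the matched graph alternates between the families and rejects all four hypotheses, at thresholds $0.020$, $0.015$, $0.030$ and $0.050$. Its PFER is $0.12$. Retest rejects only two hypotheses on that event, and its PFER is at most $0.11$ for any sizes and any valid distribution.

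## 5 Concluding Remarks

The sum of the Retest levels at complete rejection has an error-rate interpretation. It determines the worst-case PFER over family sizes within a factor four, and equals it under condition (5). On the symmetric graph, restricting backward transfers keeps this rate bounded however many families there are. The matched graph has no such bound.

All of these results concern worst cases. The extremal distributions are specially constructed, and we make no claim that they resemble those of a particular trial.

Two questions remain open. First, the procedures constructed for Theorem 3.2 are not claimed to be graphical. For the graphs of Bretz et al., the best constant in Theorem 3.1 lies between $4$, approached by Holm's procedure, and $\kappa$. Second, we have not determined $\overline W_{\rm Retest}$ exactly when (5) has no positive solution.

## Appendix

### A.1 Proof of Proposition 2.1

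Let $r$ be the vector of rejection fractions just before Retest tests $F_i$ in stage $k$. Induction on $j\le i$ gives $\alpha_{j(k)}\le a_j(r)$. Each rejection is therefore legitimate for the thresholds $a_i(r)/n_i$. At termination, either everything is rejected, or the last stage changed no fraction and used exactly the levels $a_i(r)$. In both cases the output is stable. Hence it is $\mathcal R(p)$.

When a graph with local levels $c_v$ and edge weights $e_{uv}$ removes a node $s$, its updates are
$$c_v'=c_v+c_se_{sv},\qquad e_{uv}'=\frac{e_{uv}+e_{us}e_{sv}}{1-e_{us}e_{su}}\quad(u\ne v),$$
with $e'_{uv}=0$ if the denominator vanishes. Initially, $c_v/\alpha$ is the probability that $v$ is the first remaining node selected by the walk. Also, $e_{uv}$ is the probability that, starting from $u$, the first remaining node other than $u$ is $v$. The updates preserve both descriptions, since the denominator sums over repeated excursions $u\to s\to u$. Summing over the families visited before the walk first leaves $R$ gives $b_i(r)/n_i$. The probabilistic description gives (1).

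By (3), $b_i=\alpha_i+\sum_jr_jg_{ji}b_j$ and $b_l\ge\alpha_l$, with the convention $0\cdot\infty=0$. Comparison with (2) gives $a_i\le b_i$ by induction on $i$. Thus Retest also satisfies (1). Both $a$ and $b$ are nondecreasing in $r$. ∎

### A.2 Proof of Theorem 3.1

The distributions defining $A$ are valid, so $A\le W$.

For the other inequality, fix $T$ and a valid distribution. For $h\in T$, put $\pi_h=\Pr\{h\in\mathcal R(p)\}$. Let $p^{(1)},p^{(2)},\dots$ be independent copies of $p$. Let $\tau_1<\tau_2<\cdots$ be the arrival times of an independent unit-rate Poisson process, and let $\lambda$ maximize $\psi$.

*(i) A random null configuration.* For $h\in T$ with $\pi_h>0$, define
$$J_h=\min\{j:h\in\mathcal R(p^{(j)})\},\qquad X_h=\pi_h\tau_{J_h},\qquad Y_h=p_h^{(J_h)} .$$
By Poisson thinning, $X_h$ is standard exponential. It is independent of $Y_h$, whose distribution is that of $p_h$ given that $h$ is rejected. Validity gives
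$$\Pr(Y_h\ge y)\ge(1-y/\pi_h)_+,\qquad y\ge0.\tag{6}$$
Set
$$T'=\{h\in T:\ \pi_h>0,\ Y_h\ge\lambda/\tau_{J_h}\}.$$

*(ii) Rejection with a common $p$-value.* Fix a realization, an index $j$, and $u\in[0,1]$ with $u\le\lambda/\tau_j$. Let $S$ be the output when the members of $T'$ have $p$-value $u$ and all other hypotheses have $p$-value zero. We claim that
$$\mathcal R(p^{(1)})\cup\dots\cup\mathcal R(p^{(j)})\subseteq S .\tag{7}$$

Otherwise, take the smallest $i\le j$ with $\mathcal R(p^{(i)})\not\subseteq S$. In a run on $p^{(i)}$, let $h$ be the first rejection outside $S$, and let $R\subseteq S$ be the set rejected before it. Every hypothesis with $p$-value zero belongs to $S$, so $h\in T'$. Minimality of $i$ gives $J_h=i$. Consequently,
$$u\le\lambda/\tau_i\le Y_h\le c_h(R)\le c_h(S),$$
which contradicts the stability of $S$. This proves (7).

For $h\in T'$, we have $\lambda/\tau_{J_h}\le Y_h\le1$. Taking $j=J_h$ in (7) gives
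$$v_h(T')\ge\lambda/\tau_{J_h}=\lambda\pi_h/X_h .$$

*(iii) Averaging.* Conditioning on $X_h$ and using (6),
$$\mathrm E\bigl[v_h(T')\mathbf 1\{h\in T'\}\bigr]\ge
\mathrm E\left[\frac{\lambda\pi_h}{X_h}\Bigl(1-\frac\lambda{X_h}\Bigr)_+\right]=\frac{\pi_h}\kappa .$$
For every realization, $\sum_{h\in T'}v_h(T')\le A$. Summing over $h$ therefore gives $\mathrm E(V)\le\kappa A$. ∎

If all $\pi_h$ equal $\pi>0$, replace the cutoffs $\lambda/\tau_j$ by the constant $\pi/2$. Each $h\in T$ then belongs to $T'$ with probability at least $1/2$, and in that case $v_h(T')\ge\pi/2$. This gives the bound $\mathrm E(V)\le4A$ stated in Section 3.1.

### A.3 Proof of Theorem 3.2

Choose integers $2\le Q<Q'$ and put $\beta=1+1/Q$. Two further integers, $K$ and then $L$, will be chosen large.

*(i) The procedure.* Consider a random label
$$\bigl(k,\ (I_s,B_s,Y_s)_{s=1}^K\bigr).$$
Here $k$ is uniform on $\{Q,\dots,Q'\}$. Given $k$, the other coordinates are independent, with

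- $I_s$ Bernoulli with mean $1/k$;
- $B_s$ uniform on $\{1,\dots,L\}$;
- $Y_s$ uniform on $\{1/Q,2/Q,\dots,1\}$.

All probabilities are rational. There is therefore a finite labeled set $\mathcal H$ whose normalized counting measure $\mu$ gives exactly this distribution of labels. Write $n=|\mathcal H|$ and $n_0=n/(Q'-Q+1)$.

For each $s$, form a *list* of $L$ disjoint nonempty *blocks*, where block $(s,\ell)$ is $\{h:I_s=1,\ B_s=\ell\}$. Each block has measure at most $1/L$. Two distinct blocks intersect in measure at most $1/L^2$.

A block is *open* at $R$ if all earlier blocks of its list are contained in $R$. It is *active* if it is open and is not itself contained in $R$. Each list has at most one active block.

Choose $\delta\in(0,1)$ with $nK\delta/L\le\alpha$, and put $x_s(h)=\delta Y_s/k$. Define
$$c_h(R)=\max\{x_s(h):h\text{ lies in a block of list }s\text{ that is open at }R\},$$
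with an empty maximum equal to zero. These thresholds are monotone. Only members of active blocks contribute to $\sum_{h\notin R}c_h(R)$, so this sum is at most $nK\delta/L$. Thus (1) holds.

*(ii) A lower bound for $W$.* Let $T_0$ consist of the hypotheses whose labels satisfy
$$\#\{s:I_s=1\}\ge\frac K{\beta k},\qquad
\#\{s:I_s=1,\ Y_s\le j/Q\}\le\frac{\beta Kj}{Qk}\quad(j=1,\dots,Q).$$
By the law of large numbers, we can choose $K$, depending only on $Q$ and $Q'$, so that $\mu(T_0\mid k)\ge1/\beta$ for every $k$.

Take $T_0$ as the true nulls, and give all other hypotheses $p$-value zero. Select at most one list, each with probability $\delta/(\beta K)$. For $h\in T_0$, set $p_h=x_s(h)$ if list $s$ is selected and $I_s=1$. Otherwise set $p_h=1$.

The second condition defining $T_0$ gives $\Pr\{p_h\le\delta j/(Qk)\}\le\delta j/(Qk)$, so this distribution is valid. A selected list is rejected completely, block by block. By the first condition, each $h\in T_0$ is rejected with probability at least $\delta/(\beta^2k)$. Hence
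$$W\ge\frac{n_0\delta}{\beta^3}\sum_{k=Q}^{Q'}\frac1k\ge\frac{n_0\delta}{\beta^3}\log\frac{Q'}Q .\tag{8}$$

*(iii) Identical $p$-values.* Fix any $T$. Order $\mathcal H$ by placing the false nulls first and the true nulls in the order of Algorithm 1. Put $v_h=\delta$ for false nulls and $v_h=v_h(T)$ for true nulls. All thresholds are at most $\delta$, so $v_h$ is nonincreasing in this order.

As $R$ runs through the initial segments of the order, every block eventually opens. Number the blocks $1,\dots,KL$ by opening time, breaking ties consistently with the order in each list.

If block $j$ is $(s,\ell)$, let $u_j$ be the minimum of $v_h$ over the first $\ell$ blocks of list $s$. Let $u_j^+$ be the minimum over its first $\ell-1$ blocks, with $u_j^+=\delta$ if $\ell=1$. Telescoping within lists gives
$$\sum_j(u_j^+-u_j)\le K\delta .\tag{9}$$

Call $h$ *exceptional* if it lies in two blocks that are active at the same time. The times at which a block is active form a possibly empty interval beginning at its opening. If two such intervals overlap, both blocks are active at the later opening. At most $K$ blocks are active at once, so there are at most $K^2L$ such pairs. Exceptional hypotheses therefore have measure at most $K^2/L$.

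Let $h\in T$ be nonexceptional with $v_h>0$, and let $R$ be its set of predecessors. Then $c_h(R)\ge v_h>0$. Every open block containing $h$ is active, so there is exactly one, say block $j$ in list $s$. All lower-numbered blocks are open. Hence $j$ is the lowest number of any block containing $h$, which we denote by $j(h)$.

We have $v_h\le x_s(h)$. Also $u_j\le v_h\le u_j^+$, because $h$ lies in block $j$ and follows all members of the earlier blocks of its list. It follows that
$$v_h\le u_j\mathbf 1\{x_s(h)\ge u_j\}+(u_j^+-u_j).$$
Write $s_j$ for the list containing block $j$. Summing over $h$, using (9), and bounding each exceptional contribution by $\delta$, we obtain
$$\sum_{h\in T}v_h\le n\sum_ju_j\,\mu\{j(h)=j,\ x_{s_j}(h)\ge u_j\}+\frac{2n\delta K^2}L .\tag{10}$$

*(iv) Evaluating the sum.* The numbering and the $u_j$ are fixed once $T$ is fixed. Let $\ell_s$ count the blocks of list $s$ numbered below $j$. Then $\sum_{s\ne s_j}\ell_s\ge j-L$. Independence of the label coordinates and the bound $\mu(Y_s\ge t)\le(\beta-t)_+$ give
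$$
\begin{aligned}
\mu\{j(h)=j,\ x_{s_j}(h)\ge u_j\mid k\}
&\le\frac1{kL}\Bigl(\beta-\frac{ku_j}\delta\Bigr)_+\prod_{s\ne s_j}\Bigl(1-\frac{\ell_s}{kL}\Bigr)\\
&\le\frac{e^{1/Q}}{kL}\Bigl(\beta-\frac{ku_j}\delta\Bigr)_+e^{-j/(kL)} .
\end{aligned}
$$
Define the nonincreasing function
$$\phi(\tau)=\sup_{z\ge0}\sum_{k=Q}^{Q'}\frac{e^{-\tau/k}}k\,z(1-kz)_+ .$$
Substituting $u_j=\delta\beta z$ shows that the first term on the right of (10) is at most
$$n_0\delta\beta^2e^{1/Q}\,\frac1L\sum_{j\ge1}\phi(j/L)\le n_0\delta\beta^2e^{1/Q}\int_0^\infty\phi(\tau)\,d\tau .$$

Put $\theta=1-1/Q$. For $x\in[k-1,k]$ we have $\theta/x\le1/k\le1/x$. Therefore
$$\phi(\tau)\le\sup_{z\ge0}\int_0^\infty\frac{e^{-\theta\tau/x}}x\,z(1-xz)_+\,dx=\frac1{\kappa\theta\tau},$$
where the equality follows from (4) with $t=\theta\tau/x$ and $\lambda=\theta\tau z$. We use this bound on $[Q,Q']$.

Elsewhere, use $z(1-kz)_+\le1/(4k)$ to obtain
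$$\int_0^Q\phi\le\frac Q{4(Q-1)}\le\frac12,\qquad
\int_{Q'}^\infty\phi\le\sum_{k=Q}^{Q'}\frac{e^{-Q'/k}}{4k}\le\frac14 .$$
The last step uses $e^{-t}\le1/t$.

Choose $L\ge2Q'K^2$, so that the last term of (10) is at most $n_0\delta$. Since $T$ was arbitrary,
$$A\le n_0\delta\left[\beta^2e^{1/Q}\Bigl\{1+\frac{\log(Q'/Q)}{\kappa\theta}\Bigr\}+1\right].\tag{11}$$
Theorem 3.1 and (8) give $A>0$. As $Q'\to\infty$, the ratio of the bounds (8) and (11) tends to $\kappa\theta\beta^{-5}e^{-1/Q}$. This tends to $\kappa$ as $Q\to\infty$. ∎

### A.4 Two lemmas for family-level procedures

The first lemma is a local form of the factor four of Gordon (2012). The second uses an all-or-nothing distribution, as in his work, with a separate grid of $p$-values in each family.

**Lemma A.4.1.** *Let $S\subseteq T$. Suppose that $c_h(R)\le\eta/|S\setminus R|$ for every $R$ and every $h\in S\setminus R$. Then $\mathrm E|\mathcal R(p)\cap S|\le4\eta$ under every valid distribution.*

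*Proof.* Assume $N=|S|\ge1$. Put $k=\lceil N/2\rceil$ and $V_S=|\mathcal R(p)\cap S|$. Each of the first $k$ rejections in $S$ has $p$-value at most $\eta/(N-k+1)$. Validity gives $\mathrm E\min(V_S,k)\le N\eta/(N-k+1)$. Since $V_S\le(N/k)\min(V_S,k)$,
$$\mathrm E(V_S)\le\frac{N^2\eta}{k(N-k+1)}\le4\eta .\qquad∎$$

**Lemma A.4.2.** *Consider Retest or the matched graph, with $N_i\ge1$ true nulls in $F_i$, and let $0<\pi\le1$. Suppose the true nulls can be ordered so that the $\ell$th one from $F_i$ has threshold at least $\pi\ell/N_i$ once its predecessors and all false nulls are rejected. Then $W\ge\pi\sum_iN_i$.*

*Proof.* Give the false nulls $p$-value zero. On one event of probability $\pi$, give the true nulls of each $F_i$ a uniformly random permutation of $\pi/N_i,2\pi/N_i,\dots,\pi$. Otherwise give them $p$-value one. Each true null in $F_i$ takes each grid value below one with probability $\pi/N_i$, so the distribution is valid.

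The thresholds depend only on the family and the rejection counts. On the chosen event, all true nulls can therefore be rejected by following the given sequence of families and taking $p$-values in increasing order within each. ∎

### A.5 Proof of Theorem 3.3

*(i) Upper bounds.* A rejected member of $F_i$ has $p$-value at most $\bar a_i/n_i$. Hence $\mathrm E(V)\le\Lambda$.

Define $f_i=1+\sum_{j>i}g_{ij}f_j$ by backward recursion, so that $f_i\le m-i+1$. Multiply (2) at $r=(1,\dots,1)$ by $f_i$ and sum over $i$. The forward terms total $\sum_j\bar a_j(f_j-1)$, and rearranging gives
$$\Lambda=\sum_l\alpha_l\Bigl(1+\sum_ig_{li}f_i\Bigr)\le(m+1)\alpha .\tag{12}$$

*(ii) The general lower bound.* For large $M$, take $N_i=\lceil M\bar a_i\rceil$ true nulls and $n_i=2N_i$. Order the true nulls family by family. While $F_i$ is being rejected, $r_j=1$ for $j<i$, and all other fractions are at least $1/2$. Induction in (2) gives $a_j(r)\ge\bar a_j/2$ for $j\le i$. The threshold in $F_i$ is thus at least $\bar a_i/(4N_i)$.

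Lemma A.4.2 applies with $\pi=\min_i\bar a_i/(4N_i)$. As $M\to\infty$, we have $\pi\sum_iN_i\to\Lambda/4$.

*(iii) Equality under (5).* For $s\ge0$, put $r_i(s)=(1-sy_i/\bar a_i)_+$. We show by induction on $i$ that
$$a_i(r(s))\ge\bar a_i-sy_i .\tag{13}$$
Suppress the argument $s$. For $j<i$, the induction hypothesis gives
$$\bar a_j-r_ja_j(r)\le(1-r_j)\bar a_j+\{\bar a_j-a_j(r)\}\le2sy_j .$$
Also $1-r_l\le sy_l/\bar a_l$. By (2) and (5),
$$\bar a_i-a_i(r)\le2s\sum_{j<i}g_{ji}y_j+s\sum_{l>i}g_{li}\frac{\alpha_l}{\bar a_l}y_l\le sy_i ,$$
which proves (13).

Now take $N_i=\lceil M\bar a_i\rceil$ true nulls and one false null in $F_i$, so that $n_i=N_i+1$. Assign to the $\ell$th true null of $F_i$ the unique $s$ with $r_i(s)=\ell/n_i$. Order all true nulls by decreasing $s$.

Consider a true null assigned the value $s$. In each $F_j$, it is preceded by all true nulls with index $\ell'<n_jr_j(s)$. Together with the false null, these form a fraction at least $r_j(s)$ of $F_j$. By monotonicity and (13), the $\ell$th true null of $F_i$ has threshold at least $\bar a_i\ell/n_i^2$.

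For large $M$, Lemma A.4.2 applies with $\pi=\min_i\bar a_iN_i/n_i^2$. As $M\to\infty$, we have $M\pi\to1$ and $\pi\sum_iN_i\to\Lambda$. ∎

### A.6 Proofs of Corollaries 3.1 and 3.2

With no backward edges, $y_i=1+2\sum_{j<i}g_{ji}y_j$ solves (5). This also covers a two-family design in which one family is omitted.

Otherwise, for $m=2$, take $y_1=1$ and $y_2=\max(1,2g_{12})$. The inequality for $i=2$ is immediate. Since $\bar a_2\ge\alpha_2(1+g_{12}g_{21})$,
$$g_{21}\frac{\alpha_2}{\bar a_2}y_2\le\frac{\max(g_{21},2g_{12}g_{21})}{1+g_{12}g_{21}}\le1,$$
which is the inequality for $i=1$. Adding $\bar a_1=\alpha_1+g_{21}\alpha_2$ and $\bar a_2=\alpha_2+g_{12}\bar a_1$ proves Corollary 3.1.

For the symmetric graph, write $g=1/(m-1)$. We have
$$(1+g)^m-g\le3 .\tag{14}$$
This is checked directly for $2\le m\le5$. For $m\ge6$, the decreasing sequence $(1+g)^m$ is at most $(6/5)^6<3$.

Here $f_i=(1+g)^{m-i}$, so the coefficient of $\alpha_l$ in (12) is $(1+g)^m-gf_l\le3$. Thus $\Lambda\le3\alpha$.

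With equal allocations, put $z_i=(1+g)^{i-1}$. Solving (2) gives $\bar a_i=(\alpha/m)(1+z_i)$. Take $y_i=z_i(1+z_i)$. The right side of (5) equals
$$
\begin{aligned}
2g\sum_{j<i}(z_j+z_j^2)+g\sum_{l>i}z_l
&=2(z_i-1)+\frac{2(z_i^2-1)}{2+g}+(1+g)^m-(1+g)z_i\\
&\le y_i+(1+g)^m-g-3\ \le\ y_i ,
\end{aligned}
$$
by (14). Hence $\overline W_{\rm Retest}=\sum_i\bar a_i$, and summing the geometric series gives the stated value. ∎

### A.7 Proof of Theorem 3.4

All unrejected members of $F_i$ have the same threshold. By (1), it is at most $\alpha/|F_i\setminus R|$. Apply Lemma A.4.1 with $S=T\cap F_i$ and $\eta=\alpha$, and sum over $i$. This gives $W\le4m\alpha$.

Now suppose $\mathbf G$ is stochastic and irreducible. Let $C<\infty$ bound all its expected hitting and return times. For integers $N\ge1$ and $M>CN$, take $n_i=NM^i$, with $N$ true nulls in each family. Order the true nulls family by family.

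Consider the state $R$ just before the $\ell$th true null of $F_i$ is rejected. Let $\zeta\ge0$ be the first time at which the hypothesis walk, run without stopping, selects a member of $F_i\setminus R$. Each visit to $F_i$ succeeds with probability at least $1/n_i$, independently of the sequence of families. The $k$th visit has expected time at most $Ck$. Hence
$$\mathrm E(\zeta)\le Cn_i=CNM^i .$$

Earlier families are completely rejected. A visit to a later family selects an unrejected member with probability at most $M^{-i-1}$. Given the sequence of families, these selections are independent of $\zeta$. The probability of selecting such a member before time $\zeta$ is therefore at most $M^{-i-1}\mathrm E(\zeta)\le CN/M$.

Put $\alpha'=\alpha(1-CN/M)$. By Proposition 2.1 and symmetry within $F_i$, the current threshold is at least
$$\frac{\alpha'}{N-\ell+1}\ge\frac{4\alpha'\ell}{(N+1)^2}.$$
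Lemma A.4.2 applies with $\pi=4\alpha'N/(N+1)^2\le1$. It gives
$$W\ge4m\alpha\Bigl(1-\frac{CN}M\Bigr)\frac{N^2}{(N+1)^2}.$$
Let $M\to\infty$ and then $N\to\infty$. ∎

### A.8 Proof of Proposition 3.1

Let $R\ne\mathcal H$ and $g=1/(m-1)$. The walk leaves $R$ in finite expected time, so $b(r)$ is finite and the thresholds sum to $\alpha$. Equation (3) gives
$$(1+gr_i)b_i=\alpha/m+g\sum_jr_jb_j ,$$
whose right side does not depend on $i$. Therefore, for $h\in F_i\setminus R$,
$$c_h(R)=\frac{\alpha w_h}{\sum_{h'\notin R}w_{h'}},\qquad
w_h=\frac1{n_i(1+gr_i)}\in\Bigl[\frac1{2n_i},\frac1{n_i}\Bigr].$$

Group the families by $\lfloor\log_2n_i\rfloor$. Within a group, the weights differ by a factor of at most four. Lemma A.4.1 applies to the true nulls of each group with $\eta=4\alpha$. This gives $W\le16d\alpha$.

For the lower bound, take one true null from each group and order them by increasing family size. Consider one in a family of size $n_i\in[2^q,2^{q+1})$, after its predecessors and all false nulls are rejected. Its weight is at least $1/(2n_i)$. The other remaining weights total at most $\sum_{q'>q}2^{-q'}\le2/n_i$. Its threshold is thus at least $\alpha/5$.

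A common $p$-value at most $\alpha/5$ therefore rejects all $d$ true nulls, so $A\ge d\alpha/5$. ∎
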